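# Cycle Covers of Matrices of Fixed Rank: a Conditional Lower Bound with a Quadratic Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barvinok computed the Hamiltonian permanent of an $n\times n$ matrix of rank $r$ in $n^{O(r^2)}$ operations. His algorithm extends to the sum over permutations with a fixed number $c$ of cycles. We show that for $c\ge r\ge2$ the quadratic exponent is necessary, unless a randomized algorithm decides satisfiability of CNF formulas with clauses of unbounded length exponentially faster than exhaustive search. Under this hypothesis, for fixed $c,r\ge2$, the best exponent of the bit complexity lies between $D-2$ and $D$, where $D=k(2r-k)$ and $k=\min\{c,r\}$. The same bounds hold for the $\alpha$-permanent, with $k=\min\{\alpha,r\}$ for integer $\alpha\ge2$ and with $D=r^2$ for every non-integer rational $\alpha$. The upper bounds are unconditional.

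**Key words:** Hamiltonian permanent, cycle cover, $\alpha$-permanent, rank, fine-grained complexity

## 1. Introduction

The permanent and the Hamiltonian permanent are $\#P$-hard, but Barvinok [3] showed that both can be computed in polynomial time on matrices of fixed rank $r$. His algorithm for the permanent uses polynomials in $r$ variables. The one for the Hamiltonian permanent uses $r^2$ variables and takes $n^{O(r^2)}$ operations. We study when such a quadratic exponent is needed. Time is measured in bit operations on a RAM, and algorithms may be randomized with bounded error.

For an $n\times n$ matrix $A=(a_{ij})$ put

$$\operatorname{per}_\alpha A=\sum_{\sigma\in S_n}\alpha^{\operatorname{cyc}\sigma}\prod_{i=1}^na_{i,\sigma(i)}=\sum_{c}\alpha^c\operatorname{hamp}_cA,$$

where $\operatorname{cyc}\sigma$ is the number of cycles of $\sigma$. This is the *$\alpha$-permanent* [13]. The coefficient $\operatorname{hamp}_cA$ is the total weight of the covers of the vertices by $c$ disjoint circuits. Thus $\operatorname{per}_1$ is the permanent and $\operatorname{hamp}_1$ is the Hamiltonian permanent.

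Algorithm 4.5 of [3] extends to all these functions. One replaces its polynomial $\frac1n\operatorname{Tr}X^n$ by the degree $n$ part of $\det(I-X)^{-\alpha}$, or by the coefficient of $\alpha^c$ in that part; see (2.2).

**Cycle Cover Problem.** Fix $r\ge2$ and a function $\Phi$, which is either $\operatorname{hamp}_c$ with $c\ge1$, or $\operatorname{per}_\alpha$ with rational $\alpha\notin\{0,-1,-2,\dots\}$. Given integer $n\times r$ matrices $U,V$ whose entries have at most $\ell$ bits, compute $\Phi(UV^T)$.

We say that the problem has *exponent* $e\ge1$ if it can be solved in time $n^e(\ell+\log n)^{O(1)}$. Put

$$k=\begin{cases}\min\{c,r\}&\text{for }\operatorname{hamp}_c,\\ \min\{\alpha,r\}&\text{for }\operatorname{per}_\alpha\text{ with integer }\alpha,\\ r&\text{for }\operatorname{per}_\alpha\text{ with non-integer }\alpha,\end{cases}\qquad D=k(2r-k).$$

The number $D$ is the dimension of the variety of $r\times r$ matrices of rank at most $k$. The main result is the following reduction.

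**(1.1) Theorem.** *Let $r\ge2$, and let $\Phi$ be as above, other than $\operatorname{per}_1$ and $\operatorname{hamp}_1$. Suppose that the Cycle Cover Problem has exponent $e$, and put $\gamma=(e+1)/(D-1)$. Then there are randomized algorithms which*

*(a) decide satisfiability of a CNF formula with $N$ variables and at most $2^{\sqrt N}$ clauses of arbitrary length in time $2^{\gamma N+o(N)}$;*

*(b) for fixed $K>h\ge2$, detect a $K$-clique in an $h$-uniform hypergraph with $L$ vertices in time $O(L^{\gamma K+Ch})$, where $C$ depends only on $\Phi$, $r$ and $e$.*

Recent preprints [5, 11] give subexponential algorithms for satisfiability with clauses of fixed length, so we assume neither the Exponential Time Hypothesis nor its strong form. To our knowledge, no algorithm as in (a) with $\gamma<1$ is known, even if it only has to work for every polynomial bound on the number of clauses. We call the assertion that (a) is impossible for $\gamma<1$ the *CNF Hypothesis*.

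Part (b) gives separate evidence. Hypercliques can now be found in time $O(L^{(1-\epsilon_h)K})$, where $\epsilon_h>0$ depends on $h$ ([8], see also [1]). An exponent $e<D-2$ would give a saving independent of $h$, for $K$ large compared with $h$. Also, suppose only that for some $\delta>0$ and infinitely many $K$, the $K$-cliques of ordinary graphs cannot be detected in randomized time $O(L^{\delta K})$. Then $e\ge\delta(D-1)-1$, which is still quadratic in $r$ when $k=r$.

The second result is a nearly matching algorithm.

**(1.2) Theorem.** *For every fixed $r\ge2$ and every $\Phi$ as above, the Cycle Cover Problem can be solved deterministically in $n^{D-1}(\log n)^{O(1)}$ arithmetic operations, and it has exponent $D$.*

**(1.3) Corollary.** *Assume the CNF Hypothesis. For $\Phi$ and $r$ as in Theorem 1.1, the infimum of the exponents lies between $D-2$ and $D$. In particular, it is at least $r^2-2$ for $\operatorname{hamp}_c$ with $c\ge r$ and for $\operatorname{per}_\alpha$ with non-integer $\alpha$. Any algorithm that computes the immanant of $UV^T$ for a given partition of $n$ has exponent at least $r^2-r-1$.*

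For example, in rank 10 the hypothesis places the best exponent between 34 and 36 for $\operatorname{per}_2$, and between 98 and 100 for $\operatorname{per}_{3/2}$. For the Hamiltonian permanent itself, Theorem 1.2 gives $n^{2r-2}(\log n)^{O(1)}$ operations, but our lower bound does not cover that case.

The closest earlier work is that of Anwar [2], who treats these functions under the weaker assumption that certain off-diagonal blocks have rank at most $r$. He expresses $\operatorname{hamp}_c$ as a determinant of order $O(n^{c(2r-1)+1})$, so an exponent linear in $r$ was already known for fixed $c$. He also shows that the matrix pairing two halves of the vertex set has rank of order $n^{r^2-1}$ for indeterminate $\alpha$, and of order $n^{2r-2}$ for $c=1$. This limits dynamic programming across a cut. Hardness results for fermionants and immanants of matrices of unrestricted rank appear in [6, 10]. We know of no earlier lower bound for these functions that applies to arbitrary algorithms and has an exponent superlinear in the rank.

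The proof regards $\operatorname{per}_\alpha(UV^T)$ as the value of a linear functional on a product of linear forms (Section 2). In Section 3 we show that a bounded number of values of this functional determine, modulo a prime, a particular coefficient of a polynomial in $D-1$ variables. In Section 4 we use this to sum a product of affine functions over $\mathbb F_p^{D-1}$, provided their gradients lie on a certain curve. In Section 5 we encode constraints by such products and prove Theorem 1.1. Section 6 contains the proofs of Theorem 1.2 and Corollary 1.3.

**(1.4) Notation.** We write $(\beta)_a=\beta(\beta+1)\cdots(\beta+a-1)$ and $d=D-1$. For a multi-index $a$, the sum of its entries is $|a|$, and the product of their factorials is $a!$. The standard basis vectors are $\mathbf e_i$. Congruences modulo powers of a prime $p$ are taken in the ring of *$p$-integral* rationals, those with denominator prime to $p$. Implied constants may depend on $\Phi$ and $r$.

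## 2. Preliminaries. A Functional on the Ring of Polynomials

Let $W=(w_{ij})$ be an $r\times r$ matrix of variables and let $\mathcal P=\mathbb Q[W]$. We call $u^TWv$ a *rank one form*. Let $u_i,v_i$ be the rows of $U,V$, written as columns. The polynomial $\operatorname{per}_\alpha(UV^T)$ is linear in each of these vectors and symmetric in the pairs $(u_i,v_i)$. Hence there is a unique linear map $E_\alpha:\mathcal P\to\mathbb Q[\alpha]$ with $E_\alpha(1)=1$ and

$$E_\alpha\Big(\prod_{i=1}^nu_i^TWv_i\Big)=\operatorname{per}_\alpha(UV^T).\tag{2.1}$$

Multiplying this product by a monomial $W^\nu$ amounts to appending $|\nu|$ basis vectors to each of $U$ and $V$. The number of columns remains $r$.

The generating function is known [13]:

$$E_\alpha(F)=F(\partial/\partial X)\det(I-X)^{-\alpha}\big|_{X=0}.\tag{2.2}$$

To check it, substitute $X=\sum t_iu_iv_i^T$ in $\det(I-X)^{-\alpha}=\exp(\alpha\sum_j\operatorname{Tr}X^j/j)$ and take the coefficient of $t_1\cdots t_n$.

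**(2.3) Definition.** Let $1\le k\le r$. Let $Y=(y_{ij})$ and $Z=(z_{ij})$ be $r\times k$ matrices with zeros above the diagonal and with $z_{jj}=1$. The remaining $k(2r-k)$ entries are independent variables. For $F\in\mathcal P$ put $\widehat F=F(YZ^T)$. For $\beta=(\beta_1,\dots,\beta_k)$ define a linear functional on $\mathbb Q[y,z]$ by

$$M_\beta(y^az^b)=\begin{cases}\prod_j(\beta_j)_{a_{jj}}\prod_{i>j}a_{ij}!&\text{if }a_{ij}=b_{ij}\text{ for all }i>j,\\0&\text{otherwise.}\end{cases}$$

If $F$ is homogeneous of degree $n$, then $\widehat F$ is homogeneous of degree $n$ in $y$ and has total degree at most $2n$. The leading principal minors $\Delta_j$ of $W$ satisfy $\widehat\Delta_j=y_{11}\cdots y_{jj}$ for $j\le k$.

Suppose that all $\beta_j$ are positive. Let $T$ be a random $r\times k$ matrix with independent entries, zero above the diagonal and standard complex Gaussian below it. On the diagonal let $t_{jj}>0$, with $t_{jj}^2$ Gamma distributed with shape $\beta_j$ and scale 1. Then

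$$M_\beta(\widehat F)=\mathbb E\,F(TT^*).\tag{2.3.1}$$

Indeed, $TT^*=YZ^T$ for $y_{ij}=t_{ij}t_{jj}$ and $z_{ij}=\overline{t_{ij}}/t_{jj}$. Given the diagonal of $T$, the expectation of $y^az^b$ is $\prod_jt_{jj}^{2a_{jj}}\prod_{i>j}a_{ij}!$ if the off-diagonal exponents agree, and zero otherwise. Averaging over the diagonal gives (2.3.1).

The next lemma restates classical facts about the Wishart distribution.

**(2.4) Lemma.** *Suppose that $k=r$ and $\alpha$ is arbitrary, or that $\alpha=k$. Put $\beta_j=\alpha-j+1$. Then $E_\alpha(F)=M_\beta(\widehat F)$ for all $F\in\mathcal P$.*

*Proof.* First let $\alpha$ be a positive integer with $k=\min\{\alpha,r\}$. Let $G$ be an $r\times\alpha$ matrix of independent standard complex Gaussians, with columns $g_s$. Expand

$$\prod_iu_i^TGG^*v_i=\sum_{s_1,\dots,s_n}\prod_i(u_i^Tg_{s_i})(g_{s_i}^*v_i).$$

By Wick's formula, a permutation $\sigma$ contributes $\prod_i\langle u_i,v_{\sigma(i)}\rangle$ to the expectation once for each sequence $(s_i)$ that is constant on its cycles. Hence $E_\alpha(F)=\mathbb E\,F(GG^*)$.

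The Gram–Schmidt process on the first $k$ rows of $G$ shows that $GG^*$ is distributed as $TT^*$ with $\beta_j=\alpha-j+1$. This is the Bartlett decomposition (see [9]). Now apply (2.3.1).

For $k=r$ both sides are polynomials in $\alpha$ which agree at all integers $\alpha\ge r$, so they are equal. □

Let $o$ be the point where all $y_{jj}$ equal 1 and all other variables equal 0. We write $M_\theta$ when all $\beta_j$ equal $\theta$.

**(2.5) Lemma.** *Let $\theta>0$ be rational and let $m\in\mathbb N$. There exists $H\in\mathcal P$ such that $M_\theta(\widehat HQ)=Q(o)$ for all $Q\in\mathbb Q[y,z]$ of degree at most $m$.*

*Proof.* The functionals $Q\mapsto M_\theta(\widehat HQ)$ form a subspace of the dual of a finite-dimensional space. It suffices to show that no $Q\ne0$ is annihilated by all of them.

For $W=YZ^T$ we have

$$y_{ij}=w_{ij}-\sum_{l<j}y_{il}z_{jl},\qquad z_{ij}=\frac{\Delta_{j-1}}{\Delta_j}\Big(w_{ji}-\sum_{l<j}y_{jl}z_{il}\Big),$$

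where $\Delta_0=1$. Put $\Delta=\Delta_1\cdots\Delta_k$. By induction on $j$, every variable is a polynomial in $W$ divided by a power of $\Delta$. Hence $\widehat\Delta^{\,s}Q=\widehat P$ for some $s$ and some $P\in\mathcal P$.

Take $H(W)=\Delta(W)^sP(W^T)$. The transpose of $TT^*$ is its complex conjugate, so (2.3.1) gives

$$M_\theta(\widehat HQ)=\mathbb E\,|P(TT^*)|^2.$$

For a generic positive diagonal of $T$, the value $P(TT^*)$ is a non-zero polynomial in the off-diagonal entries and their conjugates, because $Q\neq0$. Therefore the expectation is positive. □

We can now pass from a weight on each cycle to a fixed number of cycles, with no increase in the rank.

**(2.6) Lemma.** *Let $c\ge1$ and $k=\min\{c,r\}$. If the Cycle Cover Problem has exponent $e$ for $\operatorname{hamp}_c$, then it has exponent $e$ for $\operatorname{per}_k$, with the same $r$.*

*Proof.* Use Lemma 2.4 with $r$ columns, so that $\widehat{\det W}=y_{11}\cdots y_{rr}$. It gives a form of Cayley's identity:

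$$E_\alpha\big((\det W)^kF\big)=\pi(\alpha)E_{\alpha+k}(F),\qquad\pi(\alpha)=\prod_{j=1}^r(\alpha-j+1)_k.$$

The $j$-th factor of $\pi$ has a simple zero at $\alpha=0$ if $j\le k$, and does not vanish there otherwise. So $\pi$ has a zero of order exactly $k$.

If $G$ is homogeneous of degree $m$, then $E_\alpha(\operatorname{Tr}W\cdot G)=(r\alpha+m)E_\alpha(G)$. Indeed, in (2.1) the new vertex is either a fixed point, contributing the factor $r\alpha$, or is inserted into one of the $m$ arcs. In the second case the weight is unchanged, since $\sum_s\langle u_i,\mathbf e_s\rangle\langle\mathbf e_s,v_j\rangle=\langle u_i,v_j\rangle$.

Let $F$ be the product in (2.1). Find rationals $\mu_i$ such that $\sum_{i=0}^{c-k}\mu_i\,(r\alpha+n+rk)_i=\alpha^{c-k}$. Then

$$\sum_i\mu_iE_\alpha\big((\operatorname{Tr}W)^i(\det W)^kF\big)=\alpha^{c-k}\pi(\alpha)E_{\alpha+k}(F).$$

Take the coefficient of $\alpha^c$. On the right we get a fixed non-zero multiple of $\operatorname{per}_k(UV^T)$. On the left, after expanding the trace and the determinant, we get a combination of $O(1)$ values of $\operatorname{hamp}_c$ on instances of order $n+O(1)$. □

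## 3. Congruences

In Sections 3–5 we fix a rational $\alpha\notin\{1,0,-1,\dots\}$ and take $k$ and $D$ as in the Introduction. Thus $k\ge2$, and Lemma 2.4 applies with $\beta_j=\alpha-j+1$.

**(3.1) Definitions.** A prime $p$ is *good* if it is congruent to 1 modulo the denominator of $\alpha$ and exceeds a sufficiently large constant depending on $\alpha$ and $r$. Let $\theta\in(0,1]$ be such that $\theta-\alpha$ is an integer. Index a multi-index $\rho$ by the variables $y_{ij}$, and put

$$\rho_{jj}=p\theta-\beta_j,\qquad\rho_{ij}=p-1\quad(i>j).$$

These numbers are integers, since $(p-1)\theta$ is an integer. They lie in $[0,p-1]$. For $\theta<1$ this holds because $p$ is large, and for $\theta=1$ we also use $\beta_j\ge1$.

For $G=\sum G_{a,b}\,y^az^b$ define

$$\mathcal CG=\sum_{a,b}G_{\rho+pa,\;(p-1)\mathbf 1+pb}\;y^az^b,$$

where $\mathbf 1=(1,\dots,1)$. This is a Cartier operator. For polynomials $S,G$ with integer coefficients, the Frobenius identity gives

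$$\mathcal C(S^pG)\equiv S\cdot\mathcal CG\pmod p.\tag{3.1.1}$$

Finally, put $\lambda=\prod_j(\beta_j)_{\rho_{jj}}\prod_{i>j}(p-1)!$.

The following is an elementary congruence of the type studied by Dwork [7].

**(3.2) Lemma.** *The number $\lambda$ is invertible modulo $p$. If $G\in\mathbb Z[y,z]$ is homogeneous in $y$ of degree $|\rho|+ps$, where $s\ge0$ is an integer, then*

$$M_\beta(G)\equiv\lambda\,(-p)^sM_\theta(\mathcal CG)\pmod{p^{s+1}}.$$

*Proof.* Put $\beta_{jj}=\beta_j$ and $\theta_{jj}=\theta$. For $i>j$ put $\beta_{ij}=\theta_{ij}=1$. Then $\beta_{ij}+\rho_{ij}=p\theta_{ij}$ in all cases. So $\beta_{ij}+t$ is divisible by $p$ exactly when $t\equiv\rho_{ij}\pmod p$. This proves the first assertion.

For the second, we may assume that $G=y^az^b$ with $a_{ij}=b_{ij}$ for $i>j$, since both sides vanish on the other monomials. Then $M_\beta(G)=\prod(\beta_{ij})_{a_{ij}}$. The number of factors $\beta_{ij}+t$ divisible by $p$ is

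$$\sum_{i,j}\Big\lceil\frac{a_{ij}-\rho_{ij}}p\Big\rceil\ge s.$$

The inequality is strict unless $a\equiv\rho\pmod p$. If it is strict, then $p^{s+1}$ divides $M_\beta(G)$, and $\mathcal CG=0$.

Otherwise $a=\rho+pa'$ with $a'\ge0$ and $|a'|=s$. Omitting the subscripts $ij$, we have

$$(\beta)_{\rho+pa'}=(\beta)_\rho\;p^{a'}(\theta)_{a'}\prod_{t=0}^{a'-1}\prod_{l=1}^{p-1}\big(p(\theta+t)+l\big).$$

By Wilson's theorem each inner product is congruent to $-1$. Multiplying over all pairs $(i,j)$ proves the lemma. □

We now choose coordinates near $o$. Let $\Omega$ be the set of pairs $(i,j)\ne(1,1)$ with $1\le i,j\le r$ and $\min\{i,j\}\le k$. It has $d=D-1$ elements. Introduce variables $x_{ij}$ for $(i,j)\in\Omega$, and let $W(x)$ be the result of substituting

$$y_{11}=1,\qquad y_{jj}=1+x_{jj}\ \ (j\ge2),\qquad y_{ij}=x_{ij},\ \ z_{ij}=x_{ji}\ \ (i>j)$$

in $YZ^T$. Put $J(x)=\prod_{j=2}^k(1+x_{jj})^{p-1-\rho_{jj}}$. The *central coefficient* $[P]_p$ of a polynomial $P(x)$ is its coefficient at $\prod_{\Omega}x_{ij}^{p-1}$.

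**(3.3) Theorem.** *There is a polynomial $H=\sum h_\nu W^\nu\in\mathcal P$, depending only on $\alpha$ and $r$, with the following property. Let $p$ be a good prime and let $F\in\mathbb Z[W]$ be homogeneous of degree $n_0=|\rho|+pD$. Then*

$$\big[J(x)F(W(x))\big]_p\equiv\lambda^{-1}\sum_\nu h_\nu\,\frac{E_\alpha(W^{p\nu}F)}{(-p)^{D+|\nu|}}\pmod p,\tag{3.3.1}$$

*and all the fractions are $p$-integral.*

*Proof.* Take $H$ from Lemma 2.5 with $m=4r^2$. It does not depend on $p$, so its coefficients are $p$-integral for good $p$. The polynomial $Q=\mathcal C\widehat F$ has degree at most $2n_0/p\le4r^2$. By Lemmas 2.4 and 3.2 and by (3.1.1), the $\nu$-th fraction is $p$-integral and congruent to $\lambda M_\theta(\widehat{W^\nu}Q)$. Hence the right-hand side of (3.3.1) is congruent to $M_\theta(\widehat HQ)=Q(o)$.

By definition, $Q(o)$ is the sum of the coefficients $\widehat F_{a,b}$ for which

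$$a_{ij}=b_{ij}=p-1\ \ (i>j),\qquad a_{jj}\equiv\rho_{jj}\pmod p\ \ (1\le j\le k).$$

Since $|a|=n_0$, the congruence for $j=1$ follows from the other conditions.

The left-hand side of (3.3.1) equals

$$\sum\widehat F_{a,b}\prod_{j=2}^k\binom{a_{jj}+p-1-\rho_{jj}}{p-1},$$

where the sum is over the exponents with $a_{ij}=b_{ij}=p-1$ for $i>j$. By Lucas' theorem, the $j$-th binomial coefficient is congruent to 1 if $a_{jj}\equiv\rho_{jj}$, and to 0 otherwise. So this side is also congruent to $Q(o)$. □

## 4. Computing the Central Coefficient

Formula (2.1) lets us use only rank one forms. We need a family of them that vanish at $x=0$ and whose gradients span all $d$ directions. This is where $k\ge2$ is used.

**(4.1) Lemma.** *There are vectors $u(\tau),v(\tau)\in\mathbb Z[\tau]^r$ and $f(\tau)\in\mathbb Z[\tau]^d$ such that the components of $f$ are linearly independent over $\mathbb Q$ and, for all integers $b,\tau$,*

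$$\big(u(\tau)+\epsilon b\,\mathbf e_1\big)^TW(x)\,v(\tau)=\epsilon b+\langle f(\tau),x\rangle+\big(\text{terms of degree at least 2 in }(\epsilon,x)\big).$$

*Proof.* First regard $u_2,\dots,u_r,v_2,\dots,v_r$ as scalar indeterminates, and put

$$v_1=1,\qquad u_1=-(u_2v_2+\dots+u_kv_k).$$

The matrix $W(0)$ is diagonal, with $k$ ones followed by zeros. The linear part of the $(i,j)$ entry of $W(x)$ is $x_{ij}$ if $(i,j)\in\Omega$, and zero otherwise. Hence the required expansion holds with $f_{ij}=u_iv_j$.

Let $i,j\ge2$. The components $f_{i1}=u_i$, $f_{ij}=u_iv_j$ and $f_{1j}=u_1v_j$ are homogeneous of degrees 1, 2 and 3, respectively. Each of the three families is linearly independent; for the last one we use $u_1\ne0$. So all the components are linearly independent.

No indeterminate occurs with exponent greater than 2. Replacing the indeterminates by $\tau,\tau^3,\tau^9,\dots$ therefore keeps distinct monomials distinct, and preserves independence. □

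**(4.2) Computing the central coefficient with the help of $\alpha$-permanents.**

**Input:** a good prime $p$ and integers $0\le b_i,\tau_i<p$ for $i=1,\dots,n$, where $n<D(p-1)$.

**Output:** $[P]_p$ modulo $p$, where

$$P(x)=\prod_{i=1}^n\big(b_i+\langle f(\tau_i),x\rangle\big).\tag{4.2.1}$$

**Algorithm:**

1. If $n<d(p-1)$, output 0. Otherwise define
$$F_\epsilon(W)=w_{11}^{\,n_0-n}\prod_{i=1}^n\big(u(\tau_i)+\epsilon b_i\mathbf e_1\big)^TWv(\tau_i),$$
and let $F$ denote the coefficient of $\epsilon^{n-d(p-1)}$ in $F_\epsilon$. These polynomials are not expanded.

2. For each $\nu$ with $h_\nu\ne0$, compute the $\alpha$-permanents $E_\alpha(W^{p\nu}F_\epsilon)$ for $\epsilon=0,\dots,n$. Find $E_\alpha(W^{p\nu}F)$ modulo $p^{D+|\nu|+1}$ by interpolation.

3. Output the right-hand side of (3.3.1).

**(4.3) Theorem.** *The algorithm is correct. If the Cycle Cover Problem for $\operatorname{per}_\alpha$ has exponent $e$, the algorithm runs in time $p^{e+1}(\log p)^{O(1)}$.*

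*Proof.* Step 2 uses $O(p)$ instances of order $O(p)$, with entries of $O(\log p)$ bits. If the subroutine is randomized, we repeat each call $O(\log p)$ times and take the majority answer.

For a polynomial $g$ of degree at most $n$ we have

$$n!\,g(\epsilon)=\sum_{t=0}^n(-1)^{n-t}\binom nt g(t)\prod_{0\le s\le n,\ s\ne t}(\epsilon-s).$$

Since $n<Dp$ and $p>D$, the prime $p$ divides $n!$ at most $d$ times. So it suffices to evaluate this formula modulo $p^{2D+|\nu|}$, which takes $O(n^2)$ operations on numbers of $O(\log p)$ bits. As $e\ge1$, the time bound follows.

The polynomial $F$ has integer coefficients and is homogeneous of degree $n_0$. By Theorem 3.3, the output is congruent to the coefficient of

$$\epsilon^{n-d(p-1)}\prod_\Omega x_{ij}^{p-1}$$

in $J(x)F_\epsilon(W(x))$. This monomial has total degree $n$. We have $J(0)=1$, and the $(1,1)$ entry of $W(x)$ is 1. By Lemma 4.1, the part of $J(x)F_\epsilon(W(x))$ of total degree $n$ is therefore

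$$\prod_{i=1}^n\big(\epsilon b_i+\langle f(\tau_i),x\rangle\big).$$

The required coefficient of this product is $[P]_p$. □

We will use the central coefficient through the identity behind the Chevalley–Warning theorem. If $\deg P<(d+1)(p-1)$, then

$$\sum_{x\in\mathbb F_p^d}P(x)=(-1)^d[P]_p\quad\text{in }\mathbb F_p.\tag{4.4}$$

Indeed, a monomial has non-zero sum only if each of its $d$ exponents is a positive multiple of $p-1$. The degree bound leaves only one such monomial.

## 5. Encoding a System of Constraints

We pack many variables into $d$ integers by the Chinese remainder theorem, a device also used for dimension reduction in [4]. Here it has a second role: it lets us choose a small $\tau$ for which the single number $\langle f(\tau),x\rangle$ reveals all the variables of a given constraint.

By Lemma 4.1 we can fix integers $\tau^{(1)},\dots,\tau^{(d)}$ such that the vectors $f(\tau^{(j)})$ form a basis of $\mathbb Q^d$. Let $\kappa$ be the absolute value of their determinant, and put $\xi_j=\langle f(\tau^{(j)}),x\rangle$. For good $p$, the $\xi_j$ are coordinates on $\mathbb F_p^d$. Cramer's rule gives polynomials $g_j\in\mathbb Z[\tau]$ with

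$$\kappa\langle f(\tau),x\rangle=\sum_{j=1}^dg_j(\tau)\xi_j,\qquad g_j(\tau^{(i)})=\kappa\,\delta_{ij}.\tag{5.1}$$

**(5.2) Testing a system of constraints.**

**Input:** $m\ge1$ constraints on variables $t_1,\dots,t_K\in\{0,\dots,L-1\}$. Each constraint involves at most $h\ge1$ variables and is given by a table. We assume that $L\ge K^2$ and that $L$ exceeds a suitable constant, in particular $L>\kappa$.

**Output:** whether the system has a solution.

**Algorithm:**

1. Choose distinct primes $q_1,\dots,q_K\in[L,2L]$. Divide their indices into $d$ classes of size at most $\lceil K/d\rceil$, and let $j(i)$ be the class of $i$. Let $B_j$ be the product of the primes of class $j$, and let $B=\max B_j$.

2. For each constraint $\Gamma$, find an integer $0\le\tau_\Gamma<(2L)^h$ such that $\tau_\Gamma\equiv\tau^{(j(i))}\pmod{q_i}$ for every variable $t_i$ of $\Gamma$. Put $R=B\max_\Gamma\sum_j|g_j(\tau_\Gamma)|$.

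3. Call an integer $s\in[-R,R]$ *forbidden for* $\Gamma$ if the values $t_i=\min\{\kappa^{-1}s\bmod q_i,\ L-1\}$ violate $\Gamma$. List the forbidden integers for every constraint.

4. Find the least good prime $p>m(2R+1)+4dB$. Choose $\eta\in\mathbb F_p^d$ uniformly at random. Over $\mathbb F_p$ put
$$P_1=\prod_{j=1}^d\prod_{s=B_j}^{p-1}(\xi_j-s),\qquad P_2=\prod_\Gamma\ \prod_{s\text{ forbidden for }\Gamma}\big(\langle f(\tau_\Gamma),x\rangle-\kappa^{-1}s\big),$$
$$P_3=\prod_{j=1}^d(\xi_j-\eta_j)^B.$$

5. Apply Algorithm 4.2 to $P=P_1P_2P_3$. Report a solution if and only if the result is non-zero.

**(5.3) Theorem.** *Given correct values of the $\alpha$-permanents, the algorithm rejects every system without a solution, and accepts every system with a solution with probability at least $3/4$. If the Cycle Cover Problem for $\operatorname{per}_\alpha$ has exponent $e$, the running time is $p^{e+1}(\log p)^{O(1)}$, where*

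$$p\le m\,(2L)^{K/d+C_0h}$$

*and $C_0$ depends only on $\alpha$ and $r$.*

*Proof.* The primes of Step 1 exist because $K\le\sqrt L$. We have $B\le(2L)^{K/d+1}$ and $R\le B(2L)^{O(h)}$. The prime number theorem for arithmetic progressions gives the bound on $p$. Note that $K=O(\log p)$, since $p>B\ge2^{K/d}$. Thus Steps 1–4 take time $p(\log p)^{O(1)}$.

After reduction modulo $p$, the polynomial $P$ has the form (4.2.1). The number of its factors is at most

$$d(p-1)+m(2R+1)+dB<D(p-1).$$

So Theorem 4.3 and formula (4.4) apply.

The polynomial $P_1$ is non-zero exactly at the residues of the integer points $\xi$ with $0\le\xi_j<B_j$. To such a point assign the values

$$t_i=\min\{\xi_{j(i)}\bmod q_i,\ L-1\}.$$

By the Chinese remainder theorem, every assignment arises in this way.

For a constraint $\Gamma$, the integer $s=\sum_jg_j(\tau_\Gamma)\xi_j$ lies in $[-R,R]$. By (5.1) and Step 2,

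$$s\equiv\kappa\,\xi_{j(i)}\pmod{q_i}$$

for each variable $t_i$ of $\Gamma$. Hence $s$ is forbidden exactly when the assignment violates $\Gamma$. Distinct integers of $[-R,R]$ are distinct modulo $p$. It follows that $P_1P_2$ is non-zero exactly at the points that represent solutions.

By (4.4),

$$(-1)^d[P]_p=\sum_\xi(P_1P_2)(\xi)\prod_{j=1}^d(\xi_j-\eta_j)^B.$$

If there is no solution, this sum is zero. Suppose that there is one. The univariate polynomials $(s-\eta_j)^B$, $0\le s<B$, are linearly independent over $\mathbb F_p$: since $B<p$, their coefficients form a Vandermonde matrix up to non-zero column factors. Thus the sum is a non-zero polynomial in $\eta$ of degree at most $dB$. By the Schwartz–Zippel lemma it vanishes with probability at most $dB/p<1/4$. □

**(5.4) Proof of Theorem 1.1.** By Lemma 2.6 we may assume that $\Phi=\operatorname{per}_\alpha$. This replacement does not change $D$.

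For (b), introduce $K$ variables ranging over the vertices. For each $h$ of them, require that their values form an edge. Theorem 5.3 gives the stated bound.

For (a), put $h=\lceil N^{2/3}\rceil$ and first shorten the clauses by Schuler's branching [12]. We may assume that no clause contains a variable twice. If a clause has more than $h$ literals, select $h$ of them and form two formulas. In the first, replace the clause by the disjunction of the selected literals. In the second, set these literals to false and simplify. The original formula is satisfiable if and only if one of the two is.

Let $m\le2^{\sqrt N}$ be the number of clauses. A branch contains at most $m$ steps of the first kind and at most $N/h$ steps of the second. It is determined by the positions of the latter. We thus obtain at most $(m+N+1)^{N/h}=2^{o(N)}$ formulas with clauses of length at most $h$.

In each formula, group the Boolean variables into $K=\lceil N/s\rceil$ blocks of at most $s=\lceil2\log_2N\rceil$ variables, and put $L=2^s$. A clause becomes a constraint on at most $h$ blocks, with a table of size $2^{o(N)}$. Theorem 5.3 applies with $p\le2^{N/d+o(N)}$. Repeat each test $O(N)$ times to control the error. The total time is $2^{(e+1)N/d+o(N)}$. □

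## 6. The Upper Bound

In [3] the number of variables is reduced by a linear substitution. We reduce it further by computing modulo an ideal. In this section $\Phi$ also denotes the corresponding functional on $\mathcal P$, namely $E_\alpha$ or the coefficient of $\alpha^c$ in $E_\alpha$.

**(6.1) Lemma.** *The functional $\Phi$ vanishes on a homogeneous ideal $\mathcal J$ such that $\mathcal P/\mathcal J$ has Krull dimension at most $D$.*

*Proof.* If $k=r$, take $\mathcal J=0$. Otherwise $\Phi$ is $\operatorname{per}_k$ or $\operatorname{hamp}_k$. By Lemma 2.4 with $r$ columns and indeterminate $\alpha$, every polynomial $E_\alpha(\Delta_{k+1}^{k+1}F)$ is divisible by

$$\prod_{j=1}^{k+1}(\alpha-j+1)_{k+1},$$

and hence by $\alpha^{k+1}(\alpha-k)$. So $\Phi$ vanishes on all multiples of $\Delta_{k+1}^{k+1}$.

By (2.1), $\Phi$ is invariant under conjugation of $W$. It therefore vanishes on the ideal $\mathcal J$ generated by the polynomials $\Delta_{k+1}(gWg^{-1})^{k+1}$ with $g\in GL_r(\mathbb Q)$.

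Let $W$ be a complex matrix of rank greater than $k$. For generic matrices $S$ and $S'$ of sizes $(k+1)\times r$ and $r\times(k+1)$, both $SWS'$ and $SS'$ are invertible. We may normalize so that $SS'=I$. Complete $S$ to an invertible matrix $g$ by rows annihilating $S'$. Then $\Delta_{k+1}(gWg^{-1})=\det(SWS')\ne0$. By Zariski density some rational $g$ also gives a non-zero value.

Thus the zeros of $\mathcal J$ lie in the $D$-dimensional variety of matrices of rank at most $k$. □

**(6.2) Proof of Theorem 1.2.** By graded Noether normalization, there are linear forms $\psi_1,\dots,\psi_D$ and finitely many monomials $W^\nu$, $\nu\in\mathcal N$, such that these monomials generate $\mathcal P/\mathcal J$ as a module over $\mathbb Q[\psi]$. Include all monomials of degree at most 1 among the generators, and fix a homogeneous multiplication table for them.

A homogeneous element of degree $m$ is represented by $O(1)$ homogeneous polynomials in $D$ variables, each of degree at most $m$. The representation need not be unique. With fast polynomial multiplication, two such elements can be multiplied in $m^{D-1}(\log m)^{O(1)}$ operations. Multiplying the forms $u_i^TWv_i$ along a balanced binary tree, we obtain

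$$\prod_{i=1}^nu_i^TWv_i\equiv\sum_{\nu\in\mathcal N,\ |a|+|\nu|=n}\mu_{a,\nu}\,\psi^aW^\nu\pmod{\mathcal J}$$

within the stated bound. It remains to compute the $O(n^{D-1})$ numbers $\Phi(\psi^aW^\nu)$.

Let $\Psi_i$ be the matrix of coefficients of $\psi_i$, and let $\varphi_m(X)$ be the degree $m$ part of $\det(I-X)^{-\alpha}$. By (2.2), $E_\alpha(\psi^aW^\nu)$ is $a!\,\nu!$ times the coefficient of $t^aX^\nu$ in

$$\varphi_n(t_1\Psi_1+\dots+t_D\Psi_D+X).$$

Write $\det(I-sX)=\sum_i\chi_i(X)s^i$. Differentiating $\det(I-sX)^{-\alpha}$ in $s$ gives

$$m\,\varphi_m=-\sum_{i=1}^r(m-i+i\alpha)\,\chi_i\,\varphi_{m-i},$$

with $\varphi_0=1$ and $\varphi_m=0$ for $m<0$. So $\varphi_n$ is an entry of a product of $n$ matrices of size $r\times r$, whose entries are polynomials of bounded degree.

Substitute $\sum t_i\Psi_i+X$ in these matrices. By homogeneity we may set $t_1=1$. Discard terms of degree greater than $\max_{\mathcal N}|\nu|$ in $X$. For $\operatorname{hamp}_c$, also discard terms of degree greater than $c$ in $\alpha$. The entries are now polynomials in $D-1$ variables over a fixed finite-dimensional algebra. A balanced product again takes $n^{D-1}(\log n)^{O(1)}$ operations.

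After denominators are cleared, all coefficients have $O(n(\ell+\log n))$ bits. Kronecker substitution and fast integer multiplication then give exponent $D$. □

**(6.3) Proof of Corollary 1.3.** If $e<D-2$, then $\gamma<1$ in Theorem 1.1. Together with Theorem 1.2 this proves the assertions about $\Phi$.

Schur–Weyl duality gives $r^{\operatorname{cyc}\sigma}=\sum_\mu d_\mu\chi^\mu(\sigma)$. Here $\mu$ ranges over the $O(n^{r-1})$ partitions of $n$ with at most $r$ parts, $\chi^\mu$ is the irreducible character of $S_n$, and $d_\mu$ is given by Weyl's dimension formula for $GL_r$. So $\operatorname{per}_r$ is an explicit combination of $O(n^{r-1})$ immanants of the same matrix. An exponent $e$ for immanants must therefore satisfy $e+r-1\ge r^2-2$. □

## 7. Remarks

One unit of the gap between $D-2$ and $D$ comes from the length of the numbers. Consider computing $\operatorname{per}_\alpha$, for $\alpha$ as in Theorem 1.1, modulo a given $\ell$-bit integer prime to the denominator of $\alpha$. Algorithm 4.2 needs its values only modulo $p^{O(1)}$, so the conditional lower bound $D-2$ still holds. Expanding $\widehat F$ with $y_{11}=1$ and applying Lemma 2.4 solves this problem with exponent $D-1$. The other unit is the cost of interpolation in $\epsilon$, and we do not know whether it can be removed.

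The omitted values $\alpha=0,-1,-2,\dots$ are trivial: by (2.2), $\operatorname{per}_\alpha(UV^T)=0$ when $n>|\alpha|r$. For $k=1$ the construction of Lemma 4.1 fails. For the permanent this exception is real, since Algorithm 3.2 of [3] uses only $O(n^{r-1})$ coefficients although $D=2r-1$.

By Lemma 2.6, the Hamiltonian permanent is at least as hard as the permanent of the same rank. Whether it is strictly harder, and whether the bound of $n^{2r-2}(\log n)^{O(1)}$ operations can be improved, remain open.
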